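# Change Point Detection with Matrix Time Series: Asymptotically Gaussian Power for Every Structured Mean Shift under Sub-Gaussian Mixing Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A mean shift in a matrix time series may be confined to rows, columns, a block, or any other pattern. The best possible power against such shifts is understood mainly for independent Gaussian errors. We prove that this Gaussian benchmark remains attainable, for all patterns at once, when the error distribution is unknown. Consider $N$ matrices with $p$ entries each. Suppose that the errors are $\beta$-mixing with mixing time $b$, that their normalized partial sums are sub-Gaussian with a known variance proxy $\Sigma$, and that the change is at least $\nu\gg b\log N\log(Np)$ observations from either end. Then every test designed for independent $\mathcal N(0,(1+\varepsilon)\Sigma)$ errors has a counterpart whose size and power are worse by at most $\varepsilon$, uniformly over all shifts and all such error laws. Sharp Gaussian detection boundaries therefore carry over with their constants. With only four moments, the conclusion holds for shifts of limited energy, and we show that the underlying comparison can fail without that limit, even in polynomial dimension. The tests come from a minimax theorem and are not claimed to be efficiently computable.

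## 1. Introduction

Economic data are often recorded as a sequence of tables, such as indicators by country or demand by location and hour. A break in their mean tends to affect related entries together. The practical question is how much detection power this structure can yield when the errors are serially dependent, cross-sectionally dependent and not Gaussian.

Zhang and Chan (2024) approach the question by aggregating CUSUM statistics along rows, along columns and over the largest entries. They combine the resulting tests adaptively and calibrate them by a bootstrap. Their theory rests on Gaussian approximation over sparsely convex sets (Chernozhukov et al., 2017; Chang et al., 2024). It needs the boundary removal parameter $\nu$ to dominate $N^{7/9}s^{13/3}$, where $s$ is the length of a row or column, so that $s=o(N^{2/39})$. It does not say how far these tests are from the best possible ones, or what can be achieved for other alignments.

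For independent Gaussian errors much more is known. Liu et al. (2021) find the minimax rate for sparse changes. Submatrices are treated by Butucea and Ingster (2013), Knight and Chhor (2026) and Goswami and Mukherjee (2026), and general combinatorial patterns by Addario-Berry et al. (2010).

Results beyond Gaussian errors have mostly been obtained one structure at a time. The closest work is that of Li et al. (2025), who derive nearly optimal rates for sparse and dense changes. They assume independent heavy-tailed entries, with an extension to temporal dependence. Perry et al. (2018) show that Gaussian noise is the hardest case for spiked Wigner matrices whose independent entries have a known law. Gaussian noise is also the worst additive noise for Gaussian signals (Diggavi and Cover, 2001).

The general tools have other limitations. Asymptotic equivalence (Grama and Nussbaum, 1998) uses smooth signals and a known error law. Sharp central limit theorems allow logarithmic sample sizes for rectangles (Chernozhukov et al., 2026), but they depend polynomially on the dimension for general convex sets (Zhilova, 2026).

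We compare the testing problems directly, without approximating the law of any statistic. This gives three results.

1. For testing a zero mean, $n$ observations with sub-Gaussian martingale difference noise of unknown law are as good as $(1-\varepsilon)n$ Gaussian observations, up to $\varepsilon$ in size and power. It suffices that $n$ exceed a constant multiple of the logarithm of the dimension (Theorem 1). Under a fourth moment condition the same is true when the mean of each observation is small.
2. The smallness restriction cannot be dropped. In dimension polynomial in $n$, there are means that one Gaussian observation detects and that $n$ observations with bounded fourth moments cannot (Theorem 2).
3. The comparison extends to the change point problem with unknown baseline, unknown location and $\beta$-mixing errors (Theorem 3). It transfers the entire power function, so it covers every alignment pattern and every form of adaptation among patterns.

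To our knowledge, no earlier result gives the exact Gaussian benchmark for arbitrary sets of shifts, under an unknown error law and with a polylogarithmic sample size.

Section 2 formulates the problem. Section 3 states the comparison theorem and its limits. Section 4 gives the size and power results for change point tests, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2. The matrix change point testing problem

We observe $p_1\times p_2$ matrices
$$X_i=M+\delta\,\mathbb I(i>u)+E_i,\qquad i=1,\dots,N,$$
where $N\ge3$, the baseline $M$ is unknown, and the errors have mean zero. Matrices are identified with vectors in $\mathbb R^p$, $p=p_1p_2$. We test $H_0:\delta=0$ against shifts at an unknown location $\nu\le u\le N-\nu$, where $\nu\le N/2$ is a positive integer.

A test is a measurable function with values in $[0,1]$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a second moment matrix. For a class $\mathcal C$ of laws of $(E_1,\dots,E_N)$, put
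$$\alpha_{\mathcal C}(\varphi)=\sup_{\mathcal C,\,M}\mathbb E_{\delta=0}\,\varphi,\qquad \pi_{\mathcal C}(\varphi;u,\delta)=\inf_{\mathcal C,\,M}\mathbb E_{u,\delta}\,\varphi .$$

A structured alternative is any set $\mathcal A$ of pairs $(u,\delta)$. Its minimax risk is
$$\mathcal R_{\mathcal C}(\mathcal A)=\inf_\varphi\Big\{\alpha_{\mathcal C}(\varphi)+1-\inf_{(u,\delta)\in\mathcal A}\pi_{\mathcal C}(\varphi;u,\delta)\Big\}.$$
For example, row-aligned alternatives are defined by a lower bound on $\|\delta\|_{[1,2]}$, the largest Euclidean norm of a row. We write $\mathcal G(\Sigma)$ for the class containing only the law of independent $\mathcal N(0,\Sigma)$ errors.

## 3. Comparison with the Gaussian experiment

### 3.1 Setting

Let $\Omega$ be a parameter set, and let $\theta,\mu_1,\dots,\mu_n$ be maps from $\Omega$ to $\mathbb R^d$. We observe $Z_j=\xi_j$ under the null and $Z_j=\mu_j(\omega)+\xi_j$ under the alternative $\omega$, for $j=1,\dots,n$. Put $r=\sup_\omega\|\theta(\omega)\|$, which may be infinite. Write $\mathbb E_{j-1}$ for expectation given $\xi_1,\dots,\xi_{j-1}$, and fix $\kappa\ge16$. The following conditions are imposed for every $j$.

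- **(Subgauss)** $\mathbb E_{j-1}\exp\langle v,\xi_j\rangle\le\exp(\|v\|^2/2)$ for all $v$.
- **(Moment)** $\mathbb E_{j-1}\xi_j=0$, $\mathbb E_{j-1}\langle v,\xi_j\rangle^2\le1$ and $\mathbb E_{j-1}\langle v,\xi_j\rangle^4\le\kappa$ for all unit vectors $v$.
- **(Drift)** $\Omega$ is partitioned into $K$ cells. Every finitely supported probability $\rho$ on $\Omega$ satisfies
$$\|\mathbb E_\rho(\mu_j-\theta)(\mu_j-\theta)^\top\|\le\eta^2\|\mathbb E_\rho\theta\theta^\top\|.$$
If $\rho$ is supported in one cell, then also $\|\mathbb E_\rho(\mu_j-\theta)\|\le\eta\|\mathbb E_\rho\theta\|$.

Condition (Subgauss) implies (Moment). Neither requires independent coordinates. The main case is $\mu_j=\theta$, where (Drift) holds with $K=1$ and $\eta=0$. The general form accommodates an unknown change location.

### 3.2 The comparison theorem

**Theorem 1.** For each $\varepsilon\in(0,1)$ there is $C=C(\varepsilon,\kappa)$ with the following property. Assume (Drift), $n\ge C\log(2K)$ and $\eta^2\log(2K)\le1/C$. Consider either

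(i) all noise laws satisfying (Subgauss), with $n\ge C\log(2+\min\{r,d\})$; or

(ii) all noise laws satisfying (Moment), with $r\le1/C$.

Let $G\sim\mathcal N(0,I_d)$. For every test $\varphi$ on $\mathbb R^d$ there is one test $\tilde\varphi(Z_1,\dots,Z_n)$ such that, for all these noise laws and all $\omega\in\Omega$,
$$\mathbb E_{\rm null}\,\tilde\varphi\le\mathbb E\varphi(G)+\varepsilon,\qquad 
\mathbb E_\omega\,\tilde\varphi\ge\mathbb E\varphi\big(\sqrt{(1-\varepsilon)n}\,\theta(\omega)+G\big)-\varepsilon .$$

**Remark 1 (Why no central limit theorem is needed).** Take $\mu_j=\theta$ and a finitely supported prior. Let $\Psi(a,t)$ be the relative entropy between alternative and null when we see $a$ actual observations and also $t\theta+W_t$, where $W$ is a Brownian motion. If $v$ is the posterior mean of $\theta$, then $\partial_t\Psi=\mathbb E\|v\|^2/2$ (Duncan, 1970).

The next actual observation has conditional mean $v$. Against a sub-Gaussian null it therefore adds at least $\mathbb E\|v\|^2/2$, so
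$$\Psi(a+1,t)-\Psi(a,t)\ge\partial_t\Psi(a,t).$$
Thus one observation can replace an exponentially distributed length of Gaussian time with no remainder term.

This resembles the Lindeberg arguments of Korada and Montanari (2011) and the Poisson interpolation of Franz and Leone (2003). The proof uses the device twice. The first use bounds the posterior second moment on the paths that escape detection. The second use compares error probabilities.

### 3.3 Limits of the comparison

Call a sequence of problems *undetectable* if its minimax sum of error probabilities over the noise class tends to one.

**Theorem 2.** With $\mu_j=\theta$, there are undetectable sequences of each of the following kinds, even if the noise is required to be i.i.d. in $j$.

(a) The class is (Subgauss), $n=1$ and $d\to\infty$, yet a consistent test exists from $\sqrt t\,\theta+G$ for every fixed $t>0$.

(b) The class is (Moment), $n\to\infty$ and $r=6$, yet a consistent test exists from $\sqrt{2n/3}\,\theta+G$.

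(c) The class is (Moment), $n\to\infty$ and $d=O(n^{55})$, yet a consistent test exists from the single observation $\theta+G$.

By (a), replication is essential. By (b), the bound on $r$ in Theorem 1(ii) has the right order. By (c), that bound cannot be replaced by the requirement that the dimension be polynomial in $n$.

## 4. Theoretical properties

Fix a known integer $b\ge1$ and a known positive definite $p\times p$ matrix $\Sigma$. Let $\beta(k)$ be the maximum over $i$ of the total variation distance between the joint law of $(E_l)_{l\le i}$ and $(E_l)_{l\ge i+k}$ and the product of their laws. For an interval $I$, put $S_I=|I|^{-1/2}\Sigma^{-1/2}\sum_{i\in I}E_i$.

**Assumption 1.** $\beta(b)\le N^{-2}$.

**Assumption 2.** If $|I|\ge b$, then $\mathbb E\exp\langle v,S_I\rangle\le\exp(\|v\|^2/2)$ for all $v$.

**Assumption 2′.** If $|I|\ge b$, then $\mathbb E\langle v,S_I\rangle^2\le1$ and $\mathbb E\langle v,S_I\rangle^4\le\kappa$ for all unit vectors $v$.

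The matrix $\Sigma$ is only an upper bound, and the actual covariance is unknown. As an example, take a stationary Gaussian autoregression $E_i=\phi E_{i-1}+V_i$ with fixed $\phi\in[0,1)$, as in the simulations of Zhang and Chan (2024). It satisfies Assumptions 1 and 2 with $\Sigma$ equal to its long-run covariance. One may take $b=O(\log(Np))$, by Pinsker's inequality.

### 4.1 Size and power for arbitrary structures

Define
$$n_*=\frac{\nu}{b\log N},\qquad \mathcal E(u,\delta)=\frac{u(N-u)}N\|\Sigma^{-1/2}\delta\|^2 .$$

**Theorem 3.** For each $\varepsilon\in(0,1)$ there is $C=C(\varepsilon,\kappa)$ such that the following holds in either of two cases.

(i) $\mathcal C$ is the class defined by Assumptions 1 and 2, $n_*\ge C\log(Np)$, and all shifts are admissible.

(ii) $\mathcal C$ is the class defined by Assumptions 1 and 2′, $n_*\ge C\log N$, and the admissible shifts are those with $\mathcal E(u,\delta)\le n_*/C$.

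For every test $\varphi$ there is a test $\tilde\varphi$ such that
$$\alpha_{\mathcal C}(\tilde\varphi)\le\alpha_{\mathcal G((1+\varepsilon)\Sigma)}(\varphi)+\varepsilon,\qquad
\pi_{\mathcal C}(\tilde\varphi;u,\delta)\ge\pi_{\mathcal G((1+\varepsilon)\Sigma)}(\varphi;u,\delta)-\varepsilon,$$
simultaneously for all admissible $(u,\delta)$ with $\nu\le u\le N-\nu$.

Since $\mathcal G(\Sigma)\subset\mathcal C$, we immediately obtain a two-sided bound.

**Corollary 1.** Under the conditions of Theorem 3, every set $\mathcal A$ of admissible pairs satisfies
$$\mathcal R_{\mathcal G(\Sigma)}(\mathcal A)\le\mathcal R_{\mathcal C}(\mathcal A)\le\mathcal R_{\mathcal G((1+\varepsilon)\Sigma)}(\mathcal A)+2\varepsilon .$$

**Remark 2 (Relation to the earlier conditions).** Our assumptions are not nested with those of Zhang and Chan (2024). We use $\beta$-mixing where they use $\alpha$-mixing, we control all directions where they control sparse ones, and we need a known bound $\Sigma$. On the other hand, we need no stationarity and no lower bound on variances. If $\nu\asymp N$ and $b$ is polylogarithmic in $N$, case (i) allows $\log p$ to be of order $N$ up to logarithmic factors. With $\nu\asymp N$ and $\Sigma=I_p$, case (ii) allows any $p$ and requires $\|\delta\|^2\lesssim1/(b\log N)$. Their power analysis imposes a similar bound, with the bandwidth in place of $b\log N$.

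### 4.2 Sharp detection boundaries

Let $\Delta_N$ be sets of matrices, each closed under multiplication by scalars larger than one. Consider testing a single matrix $\mathcal N(0,I_p)$ against $\mathcal N(D,I_p)$ with $D\in\tau\Delta_N$. Call $\Delta_N$ a *sharp Gaussian boundary* if the minimax risk tends to zero for every $\tau>1$ and to one for every $\tau\in(0,1)$.

**Corollary 2.** Let $\mathcal C$ be defined by Assumptions 1 and 2 with $\Sigma=I_p$. Let $\nu=\lfloor c_0N\rfloor$ for a fixed $c_0\in(0,1/2)$, and suppose $b\log N\log(Np)=o(N)$. Put
$$\mathcal A_N(\tau)=\big\{(u,\delta):\nu\le u\le N-\nu,\ \sqrt{u(N-u)/N}\,\delta\in\tau\Delta_N\big\}.$$
If $\Delta_N$ is a sharp Gaussian boundary, then $\mathcal R_{\mathcal C}(\mathcal A_N(\tau))$ tends to zero for $\tau>1$ and to one for $\tau<1$. In particular, when $p_1\to\infty$ and $p_2/\log p_1\to\infty$, the sharp boundary for row-aligned shifts is
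$$\frac{u(N-u)}N\|\delta\|_{[1,2]}^2=2\sqrt{p_2\log p_1}.$$

For comparison, the power guarantee for the row test of Zhang and Chan (2024) requires the left side to exceed a multiple of $p_2+\log(Np_1)$.

## 5. Discussion

Under sub-Gaussian mixing errors with a known variance proxy, and away from the ends of the sample, the value of any structural information on a mean shift can be computed in the Gaussian model. Non-normality and unknown dependence cause no further loss to first order.

Three questions remain open. First, $\tilde\varphi$ is obtained by duality, and we do not know whether an efficiently computable Gaussian test always has an efficiently computable counterpart. Second, we do not know whether the logarithm of the dimension in Theorem 1(i) is necessary. Third, our blocking argument does not cover $\alpha$-mixing errors.

## Supplementary Material

We write KL for relative entropy. We use its chain rule, its convexity, and the Donsker–Varadhan inequality
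$$\mathbb E_QU\le \mathrm{KL}(Q\|P)+\log\mathbb E_Pe^U.\tag{DV}$$

### S1. Two lemmas

**Lemma 1.** Let $F(a,\cdot)$, for $a_0\le a\le n$, be locally absolutely continuous on $[0,\infty)$. Let $\lambda\in(0,1]$ and $e_a(t)\ge0$. Suppose that $F(a+1,0)\ge F(a,0)$ and that, for almost every $t>0$,
$$F(a+1,t)-F(a,t)\ge\lambda\,\partial_tF(a,t)-e_a(t).$$
Let $\Gamma_j$ be the partial sums of independent exponential variables with mean $\lambda$, and put $t_a=(t-\Gamma_{a-a_0})_+$. Then
$$F(a_0,t)\le\mathbb EF(n,t_n)+\sum_{a=a_0}^{n-1}\mathbb E\big[e_a(t_{a+1});\,t_{a+1}>0\big].$$
Moreover, for $j\le n$ and $\varepsilon>0$,
$$\Pr(\Gamma_j\le\lambda j-\varepsilon n)\le e^{-\varepsilon^2n/2}.\tag{1}$$

*Proof.* Integrating the derivative of $s\mapsto e^{-s/\lambda}F(a,t-s)$ over $[0,t]$ gives
$$F(a,t)=\mathbb E\big[F(a,(t-\Gamma_1)_+)+\lambda\,\partial_tF(a,t-\Gamma_1)\,\mathbb I(\Gamma_1<t)\big].$$
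Insert the hypotheses and iterate. Inequality (1) is Chernoff's bound, because $\mathbb Ee^{-s(\Gamma_1-\lambda)}=e^{s\lambda}/(1+s\lambda)\le e^{s^2/2}$ for $s\ge0$. ∎

**Lemma 2.** Let $f$ be convex and twice continuously differentiable on $(0,\infty)$, with $f(1)=f'(1)=0$ and $f''(1)=1$. For $\varepsilon\in(0,1)$ there is $\zeta=\zeta(f,\varepsilon,\kappa)>0$ with the following property. Let $P_0,Q_0$ be probabilities with $dQ_0/dP_0=\ell>0$. Suppose a variable $x$ satisfies

- under $P_0$: $\mathbb Ex=0$, $\mathbb Ex^2\le1$ and $\mathbb Ex^4\le\kappa$;
- under an extension of $Q_0$: $x=y+z$ with $\mathbb Ey^2\le\zeta^2$, $\mathbb Ez=0$ and $\mathbb Ez^4\le\kappa$.

Then $\mathbb E_{P_0}f(\ell)\ge\frac{1-\varepsilon}2(\mathbb E_{Q_0}x)^2$.

*Proof.* Put $D=\mathbb E_{P_0}f(\ell)$. Since $|\mathbb E_{Q_0}x|\le\zeta$, we may assume $D\le\zeta^2$.

Choose $s\in(0,1)$ such that $f(\ell)\ge\frac{1-\varepsilon/2}{2}(\ell-1)^2$ whenever $|\ell-1|\le s$. By convexity there is $C_0=C_0(f,\varepsilon)$ with $1+\ell\le C_0f(\ell)$ on $B=\{|\ell-1|>s\}$. Hence $P_0(B)+Q_0(B)\le C_0D$.

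Split $\mathbb E_{Q_0}x=\mathbb E_{P_0}x(\ell-1)$ over $B^c$ and $B$. Hölder's inequality gives
$$|\mathbb E_{Q_0}x|\le\Big(\frac{2D}{1-\varepsilon/2}\Big)^{1/2}+2\kappa^{1/4}(C_0D)^{3/4}+\zeta(C_0D)^{1/2}.$$
As $D^{3/4}\le\zeta^{1/2}D^{1/2}$, the right side is at most $\{2D/(1-\varepsilon)\}^{1/2}$ for small $\zeta$. ∎

### S2. Proof of Theorem 1

We take $\varepsilon<1/11$ and prove the result with Gaussian sample size $(1-11\varepsilon)n$ and error $4\varepsilon$. Renaming $\varepsilon$ then gives the theorem. The constants $C_1,C_2,C_3$ depend only on $\varepsilon$ and $\kappa$. By taking $C$ large we may assume $\eta\le\varepsilon/2$. Applied to point masses, (Drift) gives $\|\mu_j-\theta\|\le\eta\|\theta\|$.

**Step 1: reductions.** In case (i), we always reject when $\|Z_1\|>\sqrt{d/\varepsilon}$. By Markov's inequality this adds at most $\varepsilon$ to the size, and it has power at least $1-\varepsilon$ when $\|\theta\|>4\sqrt{d/\varepsilon}$. So we may remove those parameters from $\Omega$. In both cases, taking $C$ large then makes
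$$\gamma_n=n(1+r^2)e^{-\varepsilon^2n/2}$$
as small as we wish.

Next replace $Z_j$ by $(Z_j+\sqrt\varepsilon\,G_j)/\sqrt{1+\varepsilon}$, with independent standard Gaussian vectors $G_j$, and rescale $\theta$ and $\mu_j$ accordingly. All conditions are preserved, and every law now has a positive Lebesgue density. Put $t_*=(1-10\varepsilon)n$. We have $t_*/(1+\varepsilon)\ge(1-11\varepsilon)n$, and noise can always be added to a Gaussian observation. It therefore suffices to match, with error $3\varepsilon$, any test based on $\sqrt{t_*}\,\theta+G$.

The tests of $Z=(Z_1,\dots,Z_n)$ form a convex weak-\* compact subset of $L^\infty$. Each required size or power inequality is affine and weak-\* continuous. By the minimax theorem (Sion, 1958), it is enough to satisfy each finite convex combination of these inequalities. This is the classical reduction to mixtures (Kraft, 1955). Combinations of size inequalities alone, or of power inequalities alone, are satisfied by a constant test.

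We may thus fix a finite mixture $P$ of null laws with weight $c/(1+c)$, and a finite mixture $Q$ of alternatives with weight $1/(1+c)$, where $0<c<\infty$. By the tower property, $P$ satisfies the noise condition. From now on $\omega$ denotes the finite mixing index of $Q$, which determines both the parameter and the noise law.

Under $Q$, adjoin $Y_t=t\theta+W_t$, where $W$ is a standard Brownian motion independent of $(\omega,Z)$. Under $P$, let $Y$ be a Brownian motion independent of $Z$. Put
$$\mathcal F_{a,t}=\sigma\big(Z_1,\dots,Z_a,(Y_s)_{s\le t}\big).$$
Let $R$ be any measure obtained by weighting $Q$ with a bounded nonnegative function of $(\omega,Z)$. Let $L^R_{a,t}$ be its density with respect to $P$ on $\mathcal F_{a,t}$, and put
$$v^R_{a,t}=\mathbb E_R[\theta\mid\mathcal F_{a,t}],\qquad \Lambda^R_{a,t}=\big\|\mathbb E_R[\theta\theta^\top\mid\mathcal F_{a,t}]\big\|.$$
Both are set to zero where $L^R_{a,0}=0$. The density is a finite linear combination of the functions $\exp(\langle\theta,Y_t\rangle-t\|\theta\|^2/2)$, with nonnegative $\mathcal F_{a,0}$-measurable coefficients. Hence
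$$dL^R_{a,t}=L^R_{a,t}\langle v^R_{a,t},dY_t\rangle.\tag{2}$$

If $L$ is a likelihood ratio, the largest value of power minus $c$ times size is $1-\mathbb E_P\min(L,c)$. So it remains to prove
$$\mathbb E_P\min(L^Q_{n,0},c)\le\mathbb E_P\min(L^Q_{0,t_*},c)+3\varepsilon+c\varepsilon.\tag{3}$$
Let $U=\{L^Q_{n,0}\le1/\varepsilon\}$, so that $P(U^c)\le\varepsilon$. If $Q(U)\le\varepsilon$, then (3) is immediate. Assume $Q(U)>\varepsilon$, and let $R=Q(\cdot\mid U)$.

**Step 2: an entropy bound.** We claim that
$$\mathrm{KL}\big(R\|P;\mathcal F_{a,t}\big)\le C_1\log(2K)\qquad\text{if }a+t\le(1-5\varepsilon)n,\tag{4}$$
where both measures are restricted to $\mathcal F_{a,t}$.

Let $T(x)=x$ in case (i). In case (ii), let $T$ clip $x$ to $[-1,1]$, in the spirit of Catoni (2012). For $\|v\|\le r$, $\|\mu\|\le2r$ and $|s|\le1$,
$$\log\mathbb E_{j-1}e^{sT(\langle v,\mu+\xi_j\rangle)}\le s\langle v,\mu\rangle+\tfrac12(s^2+\varepsilon|s|)\|v\|^2.\tag{5}$$
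In case (i) this follows directly from (Subgauss). In case (ii), use
$$e^{sT(x)}\le1+sx+s^2x^2/2+2|s||x|^3$$
with $x=\langle v,\mu+\xi_j\rangle$. Here $\mathbb E_{j-1}x^2\le(1+4r^2)\|v\|^2$ and $\mathbb E_{j-1}|x|^3\le r(\kappa^{1/4}+2r)^3\|v\|^2$, so (5) holds for small $r$.

Fix a cell $\Omega'$ with $q=Q(U,\,\omega\in\Omega')>0$. Let $R'=Q(\cdot\mid U,\,\omega\in\Omega')$ and $\Psi(a,t)=\mathrm{KL}(R'\|P;\mathcal F_{a,t})$. Write $v=v^{R'}_{a,t}$ and $m=\mathbb E_{R'}\|v\|^2$. By (2), Itô's formula and the definition of $U$,
$$\partial_t\Psi=m/2\le r^2/2,\qquad \Psi(n,0)\le\log\frac1{\varepsilon q}.$$

We control the effect of conditioning by the chain rule, as in Marton (1986). Let $k_a$ be the $R'$-average relative entropy between the conditional laws of $Z_{a+1}$ given $(\omega,Z_1,\dots,Z_a)$ under $R'$ and under $Q$. Then
$$\sum_ak_a\le\mathrm{KL}(R'\|Q)=\log(1/q).$$
Further conditioning on $Y$ changes neither conditional law.

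Put $V=T(\langle v,Z_{a+1}\rangle)$. Apply (DV) against $P$, conditionally on $\mathcal F_{a,t}$, and use (5) with $s=1$ and $\mu=0$. This gives
$$\Psi(a+1,t)-\Psi(a,t)\ge\mathbb E_{R'}V-\tfrac{1+\varepsilon}2m.$$
Apply (DV) against $Q$, conditionally on $\omega$ and $\mathcal F_{a,t}$, and use (5) with $s=-\varepsilon$. This gives
$$\mathbb E_{R'}V\ge\mathbb E_{R'}\langle v,\mu_{a+1}\rangle-\varepsilon m-k_a/\varepsilon.$$
The posterior under $R'$ is supported in one cell, so (Drift) yields $\mathbb E_{R'}\langle v,\mu_{a+1}\rangle\ge(1-\eta)m$. Combining the three bounds,
$$\Psi(a+1,t)-\Psi(a,t)\ge(1-4\varepsilon)\,\partial_t\Psi(a,t)-k_a/\varepsilon.$$

Since $\Psi(a,0)$ is nondecreasing in $a$, Lemma 1 applies with $\lambda=1-4\varepsilon$. In the range of (4) we have $t\le\lambda(n-a)-\varepsilon n$. So (1) gives $\mathbb E\Psi(n,t_n)\le\Psi(n,0)+\gamma_n$, and therefore
$$\Psi(a,t)\le\log\frac1{\varepsilon q}+\gamma_n+\frac1\varepsilon\log\frac1q.$$
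Now average over the cells with weights $q/Q(U)$. The average of $\log(1/q)$ is at most $\log(K/\varepsilon)$. Convexity of relative entropy gives (4).

**Step 3: removing paths that will be detected.** Let $H_a=Q(U\mid\omega,Z_1,\dots,Z_a)$. Let $B_a$ be the event that $H_0,\dots,H_a$ all exceed $\varepsilon$, and define the subprobability $Q_a=\mathbb I_{B_a}Q$. Optional stopping gives
$$Q(U\setminus B_n)\le\varepsilon.\tag{6}$$
Write $L_{a,t}$, $v_{a,t}$ and $\Lambda_{a,t}$ for the quantities associated with $Q_a$. We claim that
$$\int\Lambda_{a,t}\,dQ_a\le\frac{C_2\log(2K)}n\qquad\text{if }0\le t\le T_a:=(1-6\varepsilon)n-a.\tag{7}$$

On $\sigma(\omega,Z_1,\dots,Z_a,Y)$ we have $Q_a\le H_aQ/\varepsilon\le R/\varepsilon$. The unnormalized conditional second moment matrix is monotone in the measure. Hence $L_{a,t}\Lambda_{a,t}\le L^R_{a,t}\Lambda^R_{a,t}/\varepsilon$, and it suffices to bound $\mathbb E_R\Lambda^R_{a,t}$.

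Let $e$ be an $\mathcal F_{a,t}$-measurable unit eigenvector attaining $\Lambda^R_{a,t}$, and put
$$x=\langle e,Y_{t+\varepsilon n}-Y_t\rangle/\sqrt{\varepsilon n}.$$
Then $\mathbb E_Pe^{x^2/4}=\sqrt2$ and $\mathbb E_Rx^2=1+\varepsilon n\,\mathbb E_R\Lambda^R_{a,t}$. Inequality (DV), together with (4) at $(a,t+\varepsilon n)$, proves (7).

**Step 4: one observation against Gaussian time.** Let $k=\lceil1/\varepsilon\rceil$ and $g(x)=(x^{-k}+c^{-k})^{-1/k}$, with $g(0)=0$. This function is increasing and concave, and
$$g(x)\le\min(x,c)\le(1+\varepsilon)g(x).\tag{8}$$
With $y=(x/c)^k$, differentiation gives
$$w(x):=-xg''(x)=\frac{(k+1)y}{(1+y)^{2+1/k}}\le k+1,\qquad
\Big|\frac{d\log|g''(x)|}{d\log x}\Big|\le k+2.$$
Taylor's formula therefore gives, for $x,\ell>0$,
$$g(x)+xg'(x)(\ell-1)-g(x\ell)\ge x\,w(x)f(\ell),\tag{9}$$
where
$$f(\ell)=\int_1^\ell(\ell-s)e^{-(k+2)|\log s|}\,ds.$$
The function $f$ satisfies the hypotheses of Lemma 2 and does not depend on $c$. Let $\zeta$ be the resulting constant.

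Put $A(a,t)=\mathbb E_Pg(L_{a,t})\in[0,1]$, and suppress the subscripts $(a,t)$. By (2) and Itô's formula,
$$-\partial_tA(a,t)=\frac12\int w(L)\|v\|^2\,dQ_a.\tag{10}$$
The stochastic integral is a martingale because $xg'(x)\le c$ and $\|v\|\le r$.

On $\{L>0\}$, let $\ell$ be the ratio of the conditional densities of $Z_{a+1}$ given $\mathcal F_{a,t}$ under $Q_a$ and under $P$. Set $\ell=1$ elsewhere. Since $Q_{a+1}\le Q_a$, we have $L_{a+1,t}\le L\ell$. Also $\mathbb E_P[\ell\mid\mathcal F_{a,t}]=1$. Thus (9) gives
$$A(a,t)-A(a+1,t)\ge\int w(L)\,\mathbb E_P[f(\ell)\mid\mathcal F_{a,t}]\,dQ_a\ge0.\tag{11}$$

The event $B_a$ is determined by $\omega$ and the first $a$ observations. So $\xi_{a+1}$ still satisfies (Moment) under $Q_a$, given $\mathcal F_{a,t}$. The conditional mean of $Z_{a+1}$ is therefore $v'=\mathbb E_{Q_a}[\mu_{a+1}\mid\mathcal F_{a,t}]$. By (Drift), $\|v'-v\|^2\le\eta^2\Lambda$, and the conditional second moment matrix of $\mu_{a+1}$ has norm at most $4\Lambda$.

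On $\{\Lambda<\zeta^2/4\}$, apply Lemma 2 to the projection of $Z_{a+1}$ on the direction of $v'$. We obtain
$$\mathbb E_P[f(\ell)\mid\mathcal F_{a,t}]\ge\frac{1-\varepsilon}2\|v'\|^2\ge\frac{1-2\varepsilon}2\|v\|^2-\frac{\eta^2\Lambda}{2\varepsilon}.$$
With (10) and (11), this yields
$$A(a,t)-A(a+1,t)\ge-(1-2\varepsilon)\,\partial_tA(a,t)-e_a(t),\tag{12}$$
where
$$e_a(t)=\frac12\int w(L)\|v\|^2\,\mathbb I(\Lambda\ge\zeta^2/4)\,dQ_a+\frac{(k+1)\eta^2}{2\varepsilon}\int\Lambda\,dQ_a.$$

We always have $e_a(t)\le(k+1)r^2$. For a better bound on average, suppose $T_a\ge0$, and let $\sigma$ be the first time that $\Lambda_{a,t}\ge\zeta^2/4$. By Itô's formula between $\sigma$ and $T_a$, the integral over $[0,T_a]$ of the first term of $e_a$ is at most
$$\mathbb E_P\big[g(L_{a,\sigma})-g(L_{a,T_a});\,\sigma\le T_a\big]\le\mathbb E_P[L_{a,\sigma};\,\sigma\le T_a]=Q_a(\sigma\le T_a).$$
The process $\Lambda_{a,\cdot}$ is the norm of a bounded continuous $Q_a$-martingale. By Doob's inequality, the last quantity is at most $4\zeta^{-2}\int\Lambda_{a,T_a}\,dQ_a$. Applying (7) to both terms of $e_a$ gives
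$$\int_0^{T_a}e_a(t)\,dt\le C_3(n^{-1}+\eta^2)\log(2K).\tag{13}$$

**Step 5: interpolation.** By (11) and (12), Lemma 1 applies to $F=-A$ with $a_0=0$ and $\lambda=1-2\varepsilon$. Choose the starting time $t_0$ uniformly in $[t_*,t_*+\varepsilon n]$, independently of the exponential variables. Each $t_{a+1}$ then has density at most $1/(\varepsilon n)$ on $(0,\infty)$.

If $t_{a+1}>\max(T_a,0)$, then $\Gamma_{a+1}<a-3\varepsilon n\le\lambda(a+1)-\varepsilon n$. By (1) and (13), the total error in Lemma 1 is at most
$$\frac{C_3}\varepsilon(n^{-1}+\eta^2)\log(2K)+(k+1)\gamma_n.$$
Inequality (1) also gives $\Pr(t_n>0)\le\gamma_n$. Recall that $0\le A\le1$ and that $A(0,\cdot)$ is nonincreasing. For large $C$ we conclude that
$$A(n,0)\le A(0,t_*)+\varepsilon\le\mathbb E_P\min(L^Q_{0,t_*},c)+\varepsilon.$$

Finally, split according to $U$ and use (6) and (8):
$$\mathbb E_P\min(L^Q_{n,0},c)\le\mathbb E_P\min(L_{n,0},c)+Q(U\setminus B_n)+cP(U^c)\le A(n,0)+2\varepsilon+c\varepsilon.$$
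This proves (3). ∎

### S3. Proof of Theorem 2

**(a)** Let $\theta$ range over $\{-1,1\}^d$. A uniformly chosen $\theta$ with zero noise has the same law as Rademacher noise with zero mean. Both noise laws satisfy (Subgauss). In the Gaussian problem, rejecting when the squared norm exceeds $d(1+t/2)$ is consistent.

**(b)** Let $d=\lceil e^{9n}\rceil$, and let $\theta$ range over six times the coordinate vectors. Under the null, take all noise entries independent, equal to $6$ or $-6$ with probability $1/2592$ each and to zero otherwise. Each entry has variance $1/36$ and fourth moment one, so (Moment) holds. Under an alternative, use the same noise but set it to zero in the shifted coordinate.

For the uniform prior, the likelihood ratio has null variance at most $2592^n/d\to0$. In the Gaussian problem the maximum test is consistent, since the signal is $\sqrt{24n}$ and $\sqrt{2\log d}\sim\sqrt{18n}$.

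**(c)** The construction borrows from local decoding of Reed–Muller codes, where a polynomial is restricted to a random low-degree variety.

Let $n\ge2$ and $k=7(n-1)$, and let $q$ be a power of two in $[n^{11},2n^{11})$. Index the coordinates by $(x,y)\in\mathbb F_q^2\times\mathbb F_q^3$, so that $d=q^5$. Let $\mathcal P_m$ be the polynomials in $x$ of degree at most $m$. Let $\Omega$ be the polynomials $F(x,y)$ of weighted degree at most $k$, where each $x$ variable has weight one and each $y$ variable has weight three. Fix a balanced map $\chi:\mathbb F_q\to\{-1,1\}$ and put $B=q^{3/4}/2$.

For each observation, draw $h$ uniformly from $\mathcal P_3^3$ and set
$$Z(x,y)=B\,\chi(F(x,y))\,\mathbb I\{y=h(x)\}.$$
Under an alternative, $F$ is fixed. The mean is then $\theta(F)=Bq^{-3}\chi(F)$, with $\|\theta(F)\|^2=\sqrt q/4$. Under the null, each observation uses a fresh uniform $F$, and the mean is zero.

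*Moments.* In both cases $\langle v,Z\rangle=\sum_xU_x$ with four-wise independent terms, because cubic polynomials interpolate any four points. For a unit vector $v$,
$$\sum_x\mathbb EU_x^2=B^2q^{-3}\le1,\qquad\sum_x\mathbb EU_x^4\le B^4q^{-3}=1/16.$$
The fourth central moment is therefore at most $1+3$, and (Moment) holds.

*Gaussian detection.* We have $\log|\Omega|\le(7n)^5\log q=o(\sqrt q)$. For a Gaussian observation $Y$, the test that rejects when $\max_F\langle\theta(F),Y\rangle>\sqrt q/8$ is consistent.

*Undetectability.* Call $g\in\mathcal P_3^3$ good if the map $(a_1,a_2,a_3)\mapsto\sum_la_lg_l$ from $\mathcal P_4^3$ to $\mathcal P_7$ is onto. The triple $(x_1^3,x_2^3,1)$ is good. Since $\dim\mathcal P_7=36$, some minor of this map is a nonzero polynomial of degree $36$ in the coefficients of $g$. By the Schwartz–Zippel lemma, it vanishes at a uniform $g$ with probability at most $36/q$. Hence all differences $h_i-h_j$, $i\ne j$, are good with probability at least $1-18n^2/q$.

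On this event, fix $i\ne j$. Any element of $\mathcal P_7$ is the restriction to $y=h_i(x)$ of a polynomial $\sum_la_l(x)\{y_l-h_{j,l}(x)\}$. This polynomial has weighted degree at most seven and vanishes on $y=h_j(x)$.

Every monomial in $\mathcal P_k$ is a product of $n-1$ elements of $\mathcal P_7$. Using one factor for each $j\ne i$ shows that the linear map
$$F\mapsto\big(F(x,h_j(x))\big)_{j\le n}$$
from $\Omega$ to $\mathcal P_k^n$ is onto. A single uniform $F$ therefore has independent uniform restrictions, exactly as under the null. The two laws of the data are within $18n^2/q\to0$ in total variation. ∎

### S4. Proof of Theorem 3

Multiplying by $\Sigma^{-1/2}$, we may take $\Sigma=I_p$. We apply Theorem 1 with $\varepsilon_0=\varepsilon/6$. For a small constant $c_1=c_1(\varepsilon,\kappa)$, put
$$n=\lfloor c_1n_*\rfloor,\quad m=\lceil1/\varepsilon_0\rceil b,\quad h=n(m+b),\quad H=(1+\varepsilon_0)h.$$
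Choosing $c_1$ small and then $C$ large ensures that $h$ and $\lfloor N/h\rfloor$ both exceed $2/\varepsilon_0$. We can then divide $\{1,\dots,N\}$ into consecutive periods with lengths between $h$ and $H$. In period $g$, select intervals $I_{g,1},\dots,I_{g,n}$ of length $m$, each followed by a gap of length at least $b$.

*The replicates.* For each $j$, form the vector in $(\mathbb R^p)^N$ that equals, at every time in period $g$, the average of the $X_i$ over $I_{g,j}$. Apply the projection $\Pi$ that subtracts the time average, and multiply by $\sqrt{m/H}$. Call the result $Z_j$. It does not depend on $M$.

The noise in $Z_j$ is the image of $(S_{I_{g,j}})_g$ under a linear contraction. By induction from Assumption 1, the joint law of all the selected sums is within $N\beta(b)\le1/N$ of the product of its marginals. Under that product law the $Z_j$ are independent. Their noise satisfies (Subgauss) in case (i). It satisfies (Moment) in case (ii), by expanding the fourth moment of an independent sum and using $\kappa\ge3$.

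*The means.* Let $\psi_u=\Pi(\mathbb I(i>u))_{i\le N}$, so that $\|\psi_u\|^2=u(N-u)/N\ge\nu/2$. For $\omega=(u,\delta)$, the mean of $Z_j$ is
$$\mu_j=\theta+\sqrt{m/H}\,(\Pi f_{u,j})\otimes\delta,\qquad\text{where }\theta=\sqrt{m/H}\,\psi_u\otimes\delta.$$
Here $f_{u,j}$ has entries in $[-1,1]$ and is supported in the period containing $u$. In particular $\|f_{u,j}\|^2\le H$.

Take one cell for each $u$, so that $K\le N$, and put $\eta^2=2H/\nu$. The one-cell part of (Drift) holds because $\|\Pi f_{u,j}\|\le\eta\|\psi_u\|$.

For the other part, let $x\in(\mathbb R^p)^N$ be a unit vector and put $x'=\Pi x$. By Cauchy–Schwarz,
$$\mathbb E_\rho\langle x,(\Pi f_{u,j})\otimes\delta\rangle^2\le H\sum_i\mathbb E_\rho\langle x_i',\delta\rangle^2\le H\|\mathbb E_\rho\delta\delta^\top\|.$$
Let $z\in\mathbb R^N$ equal $-(2\nu)^{-1/2}$ on the first $\nu$ times, $(2\nu)^{-1/2}$ on the last $\nu$ times, and zero elsewhere. It is a unit vector with $\langle z,\psi_u\rangle=\sqrt{\nu/2}$ for every allowed $u$. Hence
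$$\|\mathbb E_\rho(\psi_u\otimes\delta)(\psi_u\otimes\delta)^\top\|\ge\frac\nu2\|\mathbb E_\rho\delta\delta^\top\|,$$
and (Drift) follows.

*The remaining conditions.* We have $\eta^2\le12c_1/(\varepsilon_0\log N)$, so $\eta^2\log(2K)$ is small enough when $c_1$ is small. Also $d=Np$ and $\|\theta\|^2\le\mathcal E(u,\delta)/n$. The other conditions of Theorem 1 therefore hold in both cases once $C$ is large.

*The Gaussian experiment.* The Gaussian observation in Theorem 1 is $a\,\psi_u\otimes\delta+G$, where
$$a^2=\frac{(1-\varepsilon_0)nm}H\ge\frac{1-\varepsilon_0}{(1+\varepsilon_0)^2}\ge\frac1{1+\varepsilon}.$$
Divide it by $a$ and add independent noise to bring the variance to $1+\varepsilon$. The result follows the change point model with errors $\mathcal G((1+\varepsilon)I_p)$ and baseline $-\delta(N-u)/N$.

Apply $\varphi$ to it, and transfer the resulting test by Theorem 1. Returning from the product law to the actual law, the total loss in size or power is at most $\varepsilon_0+1/N\le\varepsilon$. ∎

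### S5. Proof of Corollary 2

For $\tau<1$, restrict to Gaussian errors, one location $u$, and mean $\psi_u\otimes\delta$. The CUSUM matrix $C_u=\sum_i\psi_u(i)X_i/\|\psi_u\|$ is then sufficient and has law $\mathcal N(\|\psi_u\|\delta,I_p)$. So the risk tends to one.

For $\tau>1$, note that when $u\le u'$, the cosine of the angle between $\psi_u$ and $\psi_{u'}$ is
$$\big\{u(N-u')/[u'(N-u)]\big\}^{1/2}.$$
There is thus a grid, of size depending only on $c_0$ and $\tau$, such that every allowed $u$ has cosine at least $\tau^{-1/2}$ with some grid point. Apply the single-matrix test for $\sqrt\tau\Delta_N$ to the CUSUM matrix at each grid point, and reject if any of these tests rejects. The risk under Gaussian errors tends to zero. This holds for every $\tau>1$, so Corollary 1 with arbitrarily small $\varepsilon$ gives the claim.

It remains to check that $\Delta_N=\{D:\|D\|_{[1,2]}^2\ge2\sqrt{p_2\log p_1}\}$ is a sharp Gaussian boundary. The argument is standard.

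For $\tau>1$, reject if some squared row norm exceeds $p_2+2\sqrt{p_2x}+2x$, where $x=\tau^2\log p_1$. A $\chi^2_{p_2}$ variable exceeds this threshold with probability at most $e^{-x}$ (Laurent and Massart, 2000). So the size tends to zero. A row with noncentrality $\lambda\ge2\tau^2\sqrt{p_2\log p_1}$ has a squared norm with mean $p_2+\lambda$ and variance $2p_2+4\lambda=o(\lambda^2)$. So the power tends to one.

For $\tau<1$, choose $\tau^2<\gamma<1$ and put $s=2\gamma\sqrt{(\log p_1)/p_2}\to0$. Give one uniformly chosen row independent $\mathcal N(0,s)$ means. This prior puts mass tending to one on $\tau\Delta_N$.

The likelihood ratio is $p_1^{-1}\sum_i\ell_i$, where the row ratios $\ell_i$ are independent under the null. For the shifted row,
$$\log\ell_i\overset d=\tfrac s2\chi^2_{p_2}-\tfrac{p_2}2\log(1+s)=(\gamma^2+o_P(1))\log p_1.$$
Hence $p_1^{-1}\sum_i\ell_i\,\mathbb I(\ell_i\le p_1^\gamma)$ has null mean $1-o(1)$ and null variance at most $p_1^{\gamma-1}$. The likelihood ratio tends to one in $L^1$, and the risk tends to one. ∎
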